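# Tight Bit-Width Guarantees for Quantizing Routers and Multiclass Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The router of a Mixture-of-Experts (MoE) layer, like any multiclass linear classifier, compares $k$ affine scores. We ask how many bits per weight are needed to keep its decisions on all but an $\varepsilon$ fraction of $\{\pm1\}^n$, with no margin assumption. For $k=2$ this is the low-weight approximation problem for halfspaces. For $k\ge3$ we know of no earlier bound sublinear in $n$.

With $L=\log_2(k/\varepsilon)$, we prove that $\frac12\log_2 n+O(kL\log L)$ bits preserve the entire ranking of the scores. The proof gives each comparison its own bin size, set by its margin on its rare closest inputs. For small $\varepsilon\le 1/k$ we prove a matching $\Omega(kL\log L)$ lower bound. It holds even if only the winner must be kept and every expert has its own bit-width and a free real scale. At small constant error, $k^{1-O(\varepsilon\log(1/\varepsilon))}$ bits are still necessary. Expert-choice routing, in contrast, needs only polylogarithmically many bits in $k$.

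## 1 Introduction

Guarantees for quantized classifiers usually start from a margin: if rounding noise is smaller than the gap between two scores, their order survives. An arbitrary classifier has no such gap. On discrete inputs, a constant fraction of the data can lie arbitrarily close to a decision boundary. One must then look for different weights that make nearly the same decisions.

For two classes, Servedio (2007) showed that such weights exist and asked how small they can be. The best published bound is $\frac12\log_2n+O(\log^3(1/\varepsilon))$ bits (De et al., 2014). This does not extend to $k$ classes by treating pairs separately, because the resulting $\binom k2$ halfspaces need not be differences of $k$ scores. The classical bound for exact representation does extend, but gives $O(kn\log n)$ bits. We study the following question:

<p align="center"><i>How many bits per weight does an arbitrary k-way linear decision need, if it may err on an ε fraction of inputs?</i></p>

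Our MoE setting and expert-wise quantization format follow Chowdhury et al. (2026). They quantize the experts of a MoE by ordering them by sensitivity and matching each bin size to the margin that the expert produces. Rare but decisive inputs then receive the finest precision. Their analysis keeps the router exact and obtains its margins from training. Our proof assigns bin sizes in a similar way to the comparisons made by an arbitrary router. Our contributions are as follows.

1. **A margin-free upper bound.** Every router has an integer version with $\frac12\log_2n+O(kL\log L)$ bits per weight that ranks all experts correctly with probability $1-\varepsilon$ (Theorem 4.2).

2. **A matching lower bound that survives mixed precision.** For small $\varepsilon\le1/k$, some router needs $\Omega(kL\log L)$ bits on average over its experts, whatever their individual scales. Nearly linear growth in $k$ persists at small constant error (Theorem 4.3).

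3. **A separation between routing rules.** The worst-case bit-width of token-choice routing is exponentially larger, as a function of $k$, than that of expert-choice routing, up to a $\log\log$ factor (Corollary 4.5).

## 2 Related works

**Integer weights for halfspaces.** Exact representation takes $O(n\log n)$ bits per weight, by Cramer's rule at a vertex of a linear program (Muroga et al., 1961). This is tight (Håstad, 1994; Alon and Vu, 1997). For error $\varepsilon$, the successive bounds on the weights were:

- $\sqrt n\,2^{\tilde O(1/\varepsilon^2)}$ (Servedio, 2007);
- $n^{3/2}2^{\tilde O(\varepsilon^{-2/3})}$ (Diakonikolas and Servedio, 2009);
- $\sqrt n\,(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$ (De et al., 2014).

The known lower bound is $\max\{\Omega(\sqrt n),(1/\varepsilon)^{\Omega(\log\log(1/\varepsilon))}\}$. At $k=2$, Theorem 4.2 matches its dependence on $\varepsilon$, but our subject is the dependence on $k$. The plan of first changing the representation and then rounding follows Diakonikolas and Servedio.

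**MoE quantization.** Chowdhury et al. (2026) and Yang et al. (2026) allocate bit-widths across experts. Soltanalian (2026) analyzes route changes in quantized computation, assuming isolated and transversal score ties. We make no assumption on the scores.

**Tools from combinatorics.** Lemma 4.1 is an inverse Littlewood–Offord theorem in the sense of Tao and Vu (2009) and Nguyen and Vu (2011). We prove it directly because we need explicit dependence on a growing rank. Its first step is the standard dissociated-set argument. Its Fourier estimate is in the style of Halász (1977) and Ferber et al. (2022). Our graph of comparisons is a greedy spanner (Althöfer et al., 1993). The lower bound uses the binary search tree behind the sortedness test of Ergün et al. (2000). The tree plays the role of a depth-robust graph (Erdős et al., 1975).

## 3 Comparison-wise mixed-precision quantization of a router

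### 3.1 The basics of linear routing

A *router* consists of $k\ge2$ scores $f_s(x)=w_s\cdot x+\theta_s$, with $w_s\in\mathbb R^n$ and $\theta_s\in\mathbb R$. In *token-choice routing*, a token goes to the experts with the highest scores. With one selected expert this is a multiclass linear classifier. In *expert-choice routing*, each expert selects the tokens on which its own score is highest.

### 3.2 Quantized routers

A *quantized router* has scores
$$\hat f_s(x)=\Delta_s\,v_s\cdot x+\hat\theta_s,\qquad v_s\in\mathbb Z^n,\quad \|v_s\|_\infty<2^{b_s},\quad b_s\ge1 .$$
Its *average bit-width* is $\bar b=\frac1k\sum_sb_s$. We do not charge for signs, for the real scales $\Delta_s>0$, or for the real biases $\hat\theta_s$.

**Definition 3.1.** The quantized router *preserves the ranking* at $x$ if $f_s(x)>f_t(x)$ implies $\hat f_s(x)>\hat f_t(x)$ for all $s,t$. It *preserves the winner* at $x$ if this implication holds whenever $s$ is the unique maximizer of $f_s(x)$.

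Breaking ties by a fixed order of the experts is covered, since it can be simulated by perturbing the biases.

### 3.3 The proposed method

**Definition 3.2.** Let $\eta=(\varepsilon/k)^2$. The *rare-input margin* of a pair of experts is
$$\tau_{st}=\min\{\tau\ge0:\ \mathbb P[\,|f_s(x)-f_t(x)|\le\tau\,]\ge\eta\}.$$

**STEP 1: Comparison ordering.** Scan the pairs in increasing order of $\tau_{st}$. Keep a pair as an edge unless its ends are already joined by a path of at most $2\lceil\log_2k\rceil$ kept edges.

**STEP 2: Bin assignment.** For each kept edge $q=(s,t)$, split $w_s-w_t$ into a structured part and a residual, using Lemma 4.1. Quantize the residual with a bin size proportional to $\tau_{st}$.

**STEP 3: Rescaling and rounding.** Hold the quantized residuals fixed. Choose new structured parts and new bin sizes by a linear program that keeps the comparisons correct and mutually consistent. Round the resulting weights to one common grid.

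## 4 Bit-width guarantees

### 4.1 Summary of theoretical insights

1. **Each comparison has its own scale.** Inputs with gap below $\tau_{st}$ are rare enough to give up. Inputs with gap at most $\tau_{st}$ are frequent enough to force arithmetic structure on $w_s-w_t$. In general no single scale has both properties for all pairs.

2. **Fewer than $2k$ comparisons control all the others.** Each is described by $O(L)$ real parameters, and each parameter costs $O(\log L)$ bits on average.

3. **These costs can add up.** Where three decision regions meet, one weight difference can be forced to be much larger than another. Such junctions can be chained so that a small error budget does not break the chain.

### 4.2 Data model and assumptions

The input $x$ is uniform on $\{\pm1\}^n$, and the router is arbitrary. We take $0<\varepsilon\le\frac12$ and $L=\log_2(k/\varepsilon)\ge2$, so that $\eta=4^{-L}$. Logarithms are in base 2 unless written $\ln$. All constants, explicit or implicit, are absolute.

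### 4.3 Main theoretical results

**Lemma 4.1.** *Let $d\in\mathbb R^n$, $\theta\in\mathbb R$ and $\tau>0$ satisfy $\mathbb P[\,|d\cdot x+\theta|\le\tau\,]\ge4^{-L}$. Then $d=Ah+e$, where $A\in\mathbb Z^{n\times r}$ has rank $r\le2L$ (possibly $r=0$), $h\in\mathbb R^r$, and*
$$\det(A^\top A)\le L^{O(L)},\qquad \|e\|_2\le L^{O(L)}\tau .$$

The lemma places no bound on $h$. It says that whatever part of $d$ is much larger than the margin is governed by a few real parameters. Step 3 chooses these parameters afresh.

**Theorem 4.2.** *Every router has a quantized router, with all $\Delta_s=1$ and integer biases, that preserves the ranking with probability at least $1-\varepsilon$ and satisfies*
$$\|v_s\|_2+|\hat\theta_s|\le\sqrt n\;L^{O(kL)}\qquad\text{for all }s .$$
*In particular, $\frac12\log n+O(kL\log L)$ bits per weight suffice.*

**Theorem 4.3.** *There are constants $\varepsilon_0,c,C>0$ with the following property. Let $k\ge128$, $\varepsilon\le\varepsilon_0$ and $n\ge CL$. Then there is a router for which every quantized router that preserves the winner with probability at least $1-\varepsilon$ has*
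$$\bar b\ \ge\ c\,k^{\,1-C\varepsilon\log(1/\varepsilon)} .$$
*If also $\varepsilon\le(\log k)^{-2}$, there is a router for which*
$$\bar b\ \ge\ c\,k\,\log(1/\varepsilon)\,\log\log(1/\varepsilon).$$

**Remark 4.4.** Let $k\ge128$, $\varepsilon\le\min\{\varepsilon_0,1/k\}$ and $CL\le n\le2^{kL}$. Then $L\le2\log(1/\varepsilon)$, so the worst-case bit-width is
$$\Theta\big(k\,\log(1/\varepsilon)\,\log\log(1/\varepsilon)\big).$$
The order is the same for the winner and for the full ranking. It is also the same for a common grid and for expert-wise mixed precision. For larger $n$, the term $\frac12\log n$ is necessary on a common grid already for two classes (Servedio, 2007).

**Corollary 4.5.** *Consider expert-choice routing of $T\ge2$ independent uniform tokens, and let $L'=\log(kT/\varepsilon)$. Integer weights with $\frac12\log n+O(L'\log L')$ bits preserve every strict comparison of tokens by every expert, with probability at least $1-\varepsilon$.*

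Take $n$ and $T$ to be fixed powers of $k$, and $\varepsilon$ a sufficiently small constant. Then expert-choice routing needs $O(\log k\log\log k)$ bits, while token-choice routing can need $\Omega(k^{0.99})$.

## 5 Conclusion

Giving each comparison a precision set by its rare closest inputs determines the worst-case bit-width of a $k$-way linear decision, up to a constant factor, in the range of Remark 4.4. At constant $\varepsilon$, a factor $k^{O(\varepsilon\log(1/\varepsilon))}$ and logarithms still separate our bounds. The upper bound is an existence result for uniform inputs, and its linear program has exponential size. It preserves which experts are selected, but not their softmax gating values.

## A Preliminaries

Empty determinants equal 1. We use the following known facts.

**(F1) Hoeffding.** $\mathbb P[\,|a\cdot x|>t\|a\|_2\,]\le2e^{-t^2/2}$.

**(F2) Kolmogorov–Rogozin** (Rogozin, 1961). For every interval $I$ of length 2, $\mathbb P[d\cdot x\in I]\le C\big(\sum_i\min\{d_i^2,1\}\big)^{-1/2}$.

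**(F3) Blichfeldt (1921).** A full-dimensional lattice polytope in $\mathbb R^j$ of volume $V$ contains at most $j!\,V+j$ lattice points. Since $j!\,V\ge1$, this is at most $(j+1)!\,V$.

**(F4) Total unimodularity.** If each row of a matrix has at most one $+1$, at most one $-1$, and zeros elsewhere, then all its minors lie in $\{0,\pm1\}$.

**(F5) Cauchy–Binet.** For an integer matrix $M$ of full column rank, the absolute values of its maximal minors sum to at most $\det(M^\top M)$, which is the sum of their squares.

**(F6) Alon and Vu (1997).** There are invertible $j\times j$ matrices with entries in $\{0,1\}$ whose inverse has an entry of absolute value $j^{(1/2+o(1))j}$.

## B Proof of Lemma 4.1

**Proof sketch.** We express all weights, up to small errors, through at most $2L$ of them. If the resulting integer matrix has a large determinant, then many lattice points lie near the decision boundary. We move the directions that they span into the residual.

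**Proof.** Rescale so that $\tau=1$, and write $\eta=4^{-L}$.

*A first decomposition.* Call $I\subseteq[n]$ *separated* if $|\sum_{i\in I}\zeta_id_i|>1$ for every nonzero $\zeta\in\{0,\pm1\}^I$. Given the coordinates outside such a set, at most one sign pattern on $I$ satisfies $|d\cdot x+\theta|\le1$. Hence $|I|\le2L$.

Take a maximal separated set $I$, and put $p=|I|$ and $g=(d_i)_{i\in I}$. By maximality, each weight can be written as $d_i=a_i\cdot g+e_i$ with $a_i\in\{0,\pm1\}^p$ and $|e_i|\le1$. For $i\in I$ choose $a_i$ to be the corresponding unit vector, and if $|d_i|\le1$ choose $a_i=0$.

Then $d=Ag+e$, where $A$ has rank $p$ and $|e_i|\le\min\{|d_i|,1\}$. By (F2), $\|e\|_2\le E:=C/\eta$, and we may assume $E\ge1$. If $p=0$ we are done.

*Many lattice points lie close together.* Put $G=A^\top A$ and
$$\|\zeta\|_*^2=\zeta^\top G^{-1}\zeta+(g\cdot\zeta)^2/E^2 .$$
The rows of $G^{-1/2}A^\top$ are unit vectors. By (F1), there is $t=O(\sqrt L)$ such that, with probability at least $1-\eta/2$,
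$$\|G^{-1/2}A^\top x\|_\infty\le t\quad\text{and}\quad|e\cdot x|\le Et .$$
Let $Z\subset\mathbb Z^p$ be the set of values of $A^\top x$ over inputs that satisfy these two bounds and $|d\cdot x+\theta|\le1$. Such inputs have probability at least $\eta/2$, so Lemma C.1 gives
$$|Z|\ \ge\ \tfrac\eta2\,(\mathrm ep)^{-p/2}\sqrt{\det G}.\tag{1}$$
For $z,z'\in Z$ we have $|g\cdot(z-z')|\le2+2Et$. Therefore $\|z-z'\|_*^2\le4pt^2+(2+2t)^2=:D^2$, and $D=O(L)$.

*Removing their directions.* Let $W$ be the span of $Z-Z$, and let $j=\dim W$. Choose $U\in GL_p(\mathbb Z)$ that maps $W\cap\mathbb Z^p$ onto $\mathbb Z^j\times\{0\}$. Replace $A,g,Z$ by $AU^\top,U^{-\top}g,UZ$. This leaves $Ag$, $\det G$, $|Z|$ and the $*$-distances unchanged.

Split $A=[A_1\,|\,A_2]$ and $g=(g_1,g_2)$ after the first $j$ columns and entries. Let $\Pi$ project onto the orthogonal complement of the column space of $A_2$, and put $S=A_1^\top\Pi A_1$. By the Schur complement formulas, $\det G=\det(A_2^\top A_2)\det S$, and the upper left block of $G^{-1}$ is $S^{-1}$. So the Gram matrix of $\|\cdot\|_*$ on $\mathbb R^j\times\{0\}$ is $Q=S^{-1}+g_1g_1^\top/E^2$, and
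$$\det Q=\big(1+\|\Pi A_1g_1\|_2^2/E^2\big)/\det S .$$

A translate of $\operatorname{conv}Z$ is a full-dimensional lattice polytope in $\mathbb R^j$, contained in the $*$-ball of radius $D$. By (F3),
$$|Z|\le(j+1)!\,(2D)^j/\sqrt{\det Q}.\tag{2}$$
This also holds for $j=0$. Since $j\le p\le2L$, inequalities (1) and (2) give
$$\det(A_2^\top A_2)\,\big(1+\|\Pi A_1g_1\|_2^2/E^2\big)=\det G\,\det Q\le L^{O(L)} .$$
Both factors on the left are at least 1, so each is at most $L^{O(L)}$. Finally, $d=A_2h+(\Pi A_1g_1+e)$ for some $h$. This is the required decomposition. ∎

## C Lemmas used to prove Lemma 4.1 and Theorem 4.2

**Lemma C.1.** *If $A\in\{0,\pm1\}^{n\times p}$ has rank $p\ge1$, then for every $z$,*
$$\mathbb P[A^\top x=z]\le(\mathrm ep)^{p/2}/\sqrt{\det(A^\top A)} .$$

**Proof.** Let $a_i$ be the rows of $A$. Fourier inversion for the integer vector $A^\top(x+\mathbf 1)/2$ bounds the probability by
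$$\int_{[0,1]^p}\prod_i|\cos(\pi a_i\cdot\xi)|\,d\xi .$$
Draw a set $B$ of $p$ rows with probability $\mu_B=\det(A_B)^2/\det(A^\top A)$. Put $\lambda_i=\mathbb P[i\in B]$, so that $\sum_i\lambda_i=p$. For $\mu_B>0$ define
$$F_B(\xi)=\prod_{i\in B}|\cos(\pi a_i\cdot\xi)|^{1/\lambda_i}.$$
The integrand above is at most $\prod_BF_B^{\mu_B}$.

A nonsingular integer matrix preserves the uniform measure on the torus. Also $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$, which gives $\int_0^1|\cos\pi t|^{1/\lambda}dt\le\sqrt\lambda$. Hence $\int F_B\le\prod_{i\in B}\sqrt{\lambda_i}$. By Hölder's inequality, the probability is at most $\prod_i\lambda_i^{\lambda_i/2}$.

Hadamard's inequality gives $\mu_B\le p^p/\det(A^\top A)$. Together with subadditivity of entropy, this yields
$$\ln\det(A^\top A)-p\ln p\ \le\ H(B)\ \le\ \sum_i\lambda_i\ln(\mathrm e/\lambda_i).$$
So $\prod_i\lambda_i^{\lambda_i}\le(\mathrm ep)^p/\det(A^\top A)$. ∎

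**Lemma C.2.** *Step 1 keeps fewer than $2k$ edges. Every pair $s,t$ is joined by a simple path $P_{st}$ of at most $2L$ kept edges $q$, each with $\tau_q\le\tau_{st}$.*

**Proof.** Put $j=\lceil\log k\rceil\le L$. The path exists as soon as the pair has been scanned. The kept graph has no cycle of length at most $2j+1$, since the last edge of such a cycle would have been rejected.

Suppose there were at least $2k$ edges. Repeatedly deleting vertices of degree at most 2 would leave a nonempty subgraph of minimum degree at least 3. A ball of radius $j$ in it would contain at least $1+3(2^j-1)>k$ vertices, which is impossible. ∎

## D Proof of Theorem 4.2 and Corollary 4.5

**Proof sketch.** We write an integer system of linear inequalities whose solutions rank most inputs correctly with margin 1. It has many unknowns, but all except $O(kL)$ of them enter through a totally unimodular matrix. The others form one block per kept edge. Because the paths are short, each block contributes a factor $L^{O(L)}$ to Cramer's rule on average.

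**Proof of Theorem 4.2.** Perturb the biases so that no two scores tie anywhere on the cube and all strict comparisons are unchanged. Then every $\tau_{st}$ is positive.

**(i) Coordinates.** For each kept edge $q=(s,t)$, oriented arbitrarily, Lemma 4.1 gives
$$w_s-w_t=A_qh_q+e_q,\qquad\|e_q\|_2\le L^{O(L)}\tau_q .$$
Every nonzero row of $A_q$ belongs to a nonzero maximal minor. By (F5), $A_q$ has at most $2L\det(A_q^\top A_q)$ nonzero rows. Let $J$ be the set of indices of nonzero rows, over all $q$.

Choose an orthonormal basis $o_1,o_2,\dots$ of the span of the $k$ vectors $w_s$ restricted to $[n]\setminus J$. Put
$$\phi(x)=\big(1,\ (x_i)_{i\in J},\ (o_j\cdot x)_j\big)\in\mathbb R^N .$$
Since $k\le2^L$, we have $N\le L^{O(L)}$. Each score has the form $f_s=\omega_s\cdot\phi$. For any $\omega\in\mathbb R^N$, the bias and weights of $\omega\cdot\phi$ together have Euclidean norm $\|\omega\|_2$.

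We rewrite each decomposition in these coordinates. Restrict $A_q$ to $J$, pad it with zero rows, and add one unit column for the bias. Keeping the same names, we have
$$\omega_s-\omega_t=A_qh_q+e_q .$$
Now $A_q$ has full column rank and at most $2L+1$ columns. The norm $\|e_q\|_2$ and the determinant of $G_q=A_q^\top A_q$ are unchanged. The vector $z_q(x)=A_q^\top\phi(x)$ is integral.

**(ii) Good inputs.** Let $K=\lceil4N/\varepsilon\rceil$. Call $x$ *good* if

- $|f_s(x)-f_t(x)|\ge\tau_{st}$ for all pairs;
- $\|\phi(x)\|_1\le K$;
- $z_q(x)^\top G_q^{-1}z_q(x)\le CL^2$ for all kept edges $q$.

Each condition fails with probability at most $\varepsilon/4$. For the first, use Definition 3.2 and $\binom k2\eta\le\varepsilon/4$. For the second, use $\mathbb E\|\phi\|_1\le N$ and Markov's inequality. For the third, apply (F1) to the at most $4kL$ nonconstant coordinates of the vectors $G_q^{-1/2}z_q(x)$.

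**(iii) Bins and the linear program.** Give edge $q$ the bin size and quantized residual
$$c_q=\frac{\tau_q}{2L(2K+3)},\qquad m_q=\lfloor e_q/c_q\rfloor\in\mathbb Z^N .$$
Then $\|m_q\|_\infty\le L^{O(L)}$. Introduce unknowns $\omega'_s$, $h'_q$ and $c'_q$, and write
$$F_q(x)=h'_q\cdot z_q(x)+c'_q\lfloor m_q\cdot\phi(x)\rfloor .$$
Impose the following constraints, all of which have integer coefficients.

- **(a)** For each kept edge $q=(s,t)$: $\ 0\le\omega'_s-\omega'_t-A_qh'_q-c'_qm_q\le c'_q$ in every coordinate.
- **(b)** For each good $x$ and each pair with $f_s(x)>f_t(x)$: $\ \sum_{q\in P_{st}}\big(\pm F_q(x)-(K+2)c'_q\big)\ge0$. The sign is $+$ when $q$ points along the path from $s$ to $t$.
- **(c)** For all $q$ and $s$: $\ c'_q\ge1$, and $\omega'_s\ge0$ in every coordinate.

For good $x$, constraint (a) implies
$$\Big|(\omega'_s-\omega'_t)\cdot\phi(x)-\sum_{q\in P_{st}}\pm F_q(x)\Big|\le(K+1)\sum_{q\in P_{st}}c'_q.\tag{3}$$

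The original values $(\omega,h,c)$ satisfy (a). They also satisfy (b), by (3) and because Lemma C.2 gives $(2K+3)\sum_{q\in P_{st}}c_q\le\tau_{st}$. Adding a common vector to all $\omega_s$ and then multiplying all values by a large number achieves (c). So the system is feasible.

Conversely, by (3), (b) and (c), every solution satisfies
$$f_s(x)>f_t(x)\ \Longrightarrow\ (\omega'_s-\omega'_t)\cdot\phi(x)\ge1\qquad\text{for all good }x.\tag{4}$$

**(iv) A small solution.** The feasible region contains no line. Along a line, (c) would force $\omega'$ and $c'$ to be constant, and then (a) would force each $h'_q$ to be constant. So the region has a vertex. The vertex solves a nonsingular square system of tight constraints, with integer matrix $M$. The right side has fewer than $2k$ ones and is otherwise zero.

Let $M_q$ consist of the columns of $M$ that belong to $(h'_q,c'_q)$. Apply Cramer's rule to a coordinate of $\omega'$, and expand the numerator along the replaced column. The coordinate is at most $2k$ times the absolute value of some minor of $M$ that uses all columns of every $M_q$.

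Expand this minor by Laplace's rule along its column blocks. Minors within the $\omega'$ columns lie in $\{0,\pm1\}$ by (F4). Hence (F5) gives
$$\max_s\|\omega'_s\|_\infty\le2k\prod_q\det(M_q^\top M_q).\tag{5}$$

The rows of type (b) in $M$ are linearly independent and vanish on the $\omega'$ columns. So there are at most $2k(2L+2)$ of them. Let $n_q$ count those whose path contains $q$. Each path has at most $2L$ edges, so
$$\sum_qn_q=O(kL^2).\tag{6}$$

Write $M_q=[X\,|\,y]$, where $y$ is the column of $c'_q$. Then $\det(M_q^\top M_q)\le\det(X^\top X)\,\|y\|_2^2$. The column $y$ has at most $2N+n_q+1$ nonzero entries, each of size at most $L^{O(L)}$. So $\|y\|_2^2\le L^{O(L)}$.

Up to sign, the nonzero rows of $X$ are rows of $A_q$, each used at most twice, and $n_q$ vectors $z_q(x)$ with $x$ good. For good $x$ we have $z_q(x)z_q(x)^\top\preceq CL^2G_q$. Hence $X^\top X\preceq(2+CL^2n_q)G_q$, and
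$$\det(M_q^\top M_q)\le L^{O(L)}\,(2+CL^2n_q)^{2L+1}.$$
By (6) and the AM–GM inequality, $\prod_q(2+CL^2n_q)\le L^{O(k)}$. Now (5) gives $\|\omega'_s\|_2\le L^{O(kL)}$ for all $s$.

**(v) Rounding.** Write $\omega'_s\cdot\phi(x)=w'_s\cdot x+\theta'_s$. Multiply by $R=C'\sqrt{nL}$, and round each weight and bias to the nearest integer. For a large enough constant $C'$, (F1) shows that with probability at least $1-\varepsilon/4$ rounding changes all $k$ scaled scores by less than $R/2$.

By (4), the scaled gaps on good inputs are at least $R$. So the ranking is preserved with probability at least $1-\varepsilon$. The rounded coefficients have norm at most $RL^{O(kL)}+\sqrt{n+1}=\sqrt n\,L^{O(kL)}$. ∎

**Proof of Corollary 4.5.** Fix an expert with weight vector $w$. Apply Theorem 4.2 on $\{\pm1\}^{2n}$ to the two scores $w\cdot x$ and $w\cdot x'$, with error $\varepsilon'=\varepsilon/(kT^2)$. Write the difference of the new scores as $F(x,x')=v\cdot x-v'\cdot x'+\theta$.

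Outside an event of probability at most $2\varepsilon'$, both $F(x,x')$ and $-F(x',x)$ have the strict sign of $w\cdot(x-x')$ whenever the latter is nonzero. So does their sum, which is $(v+v')\cdot(x-x')$. Use $v+v'$ as the quantized weight vector, and take a union bound over experts and pairs of tokens. ∎

## E Proof of Theorem 4.3

**Proof sketch.** We place the experts on a binary search tree. Each input makes a leaf compete with one of its ancestors and with a default expert. Correct routing forces one slope to grow geometrically along the order of the tree, and a second slope to shrink. A counting argument finds a long chain of leaves despite the errors. The two opposite trends cannot both be absorbed by the scales $\Delta_s$.

**Lemma E.1.** *For every even $r\ge r_0$ there are a linear function $\psi$ on $\mathbb R^r$, a vector $u\in\{0,1\}^r$ with two ones, and a number $\Gamma\ge2$ with $\log\Gamma=\Omega(r\log r)$, such that:*

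1. *$\psi(y^0)=0$ for some $y^0\in\{\pm1\}^r$;*
2. *with $\delta=1/(8\Gamma)$, every point $pu$ with $p\in[\delta,1]$ lies in $\operatorname{conv}\{y\in\{\pm1\}^r:\psi(y)\ge1\}$.*

**Proof.** Take a matrix $D$ of size $r/2-1$ from (F6), and form the $\pm1$ matrix
$$Y=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top-2D\end{pmatrix}.$$
The lower right block of $Y^{-1}$ is $-D^{-1}/2$. So some row $(\lambda_i)$ of $Y^{-1}$, say row $a$, has $\ell_1$ norm $r^{\Omega(r)}$. Call this norm $8\Gamma$. Change signs of rows $Y_i$ of $Y$ so that all $\lambda_i\ge0$. Then $\sum_i\lambda_iY_i=\mathbf e_a$, the $a$-th unit vector.

Let $\psi_0$ be the linear function with $\psi_0(Y_i)=1$ for all $i$. The average of the $Y_i$ with weights $\delta\lambda_i$ is $\delta\mathbf e_a$. Since $\psi_0(\mathbf e_a)=8\Gamma>0$, setting coordinate $a$ of each $Y_i$ to $+1$ keeps $\psi_0\ge1$. It moves the average to $\mathbf e_a$. Now take $\psi(y,y')=\psi_0(y)+\psi_0(y')$, $u=(\mathbf e_a,\mathbf e_a)$ and $y^0=(\mathbf 1,-\mathbf 1)$. ∎

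**Lemma E.2.** *Let $\Gamma\ge2$ and $\delta=1/(8\Gamma)$. Let $S,T$ be affine functions of $(p,q)$. Suppose that for all $|p|,|q|\in[\delta,1]$:*

- *$S>\max\{0,T\}$ if $p>0$;*
- *$T>0$ if $p<0<q$;*
- *$S<0$ and $T<0$ if $p,q<0$.*

*Then $\partial_pS\ge\Gamma\,\partial_qT>0$.*

**Proof.** Put $\sigma=\partial_qT$. From $T(-\delta,\delta)>0>T(-\delta,-\delta)$ we get $\sigma>0$. From $T(-\delta,\delta)>0>T(-1,-\delta)$ we get $\partial_pT>-4\delta\sigma$. Therefore
$$S(\delta,1)>T(\delta,1)=T(-\delta,\delta)+2\delta\,\partial_pT+(1-\delta)\sigma>\tfrac34\sigma .$$
Also $S(\delta,-1)>0$. Interpolating in $q$ gives $S(\delta,-\delta)>\frac{1-\delta}2\cdot\frac34\sigma\ge\sigma/4$. Since $S(-\delta,-\delta)<0$, we conclude that $2\delta\,\partial_pS>\sigma/4$. ∎

**Lemma E.3.** *Let $\Gamma\ge2$, $B\ge1$ and $o\in\mathbb R^2$. Let $\alpha_i,\beta_i>0$, for $i=1,\dots,H$, satisfy $\alpha_{i+1}\ge\Gamma\alpha_i$ and $\beta_i\ge\Gamma\beta_{i+1}$. Suppose each $P_i=o+(\alpha_i,\beta_i)$ is a real number $\Delta_i>0$ times an integer vector of sup norm at most $B$. Then $H\le10+2\log_\Gamma(64B^4)$.*

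**Proof.** By symmetry, it suffices to show that at most $5+\log_\Gamma(64B^4)$ indices have $\alpha_i\ge\beta_i$. Put $U=\|o\|_\infty$, and split these indices into three cases.

*Case $\alpha_i>4B\max\{U,\beta_i\}$.* The first coordinate of $P_i$ shows that $\Delta_i>3\alpha_i/(4B)$. The second has absolute value below $\alpha_i/(2B)<\Delta_i$, so it is zero. Thus $\beta_i=-o_2$, which holds for at most one index.

*Case $\alpha_i<U/(4B^2)$.* Here $\|P_i\|_\infty>3U/4$. For two such indices,
$$|\det(P_i,P_j)|=|\det(P_i,P_j-P_i)|\le\frac{\|P_i\|_\infty U}{2B^2}<\frac{\|P_i\|_\infty\|P_j\|_\infty}{B^2}\le\Delta_i\Delta_j .$$
The determinant is an integer multiple of $\Delta_i\Delta_j$, so it vanishes. All these points are therefore collinear. But for $i<j<l$,
$$\frac{\beta_i-\beta_j}{\alpha_j-\alpha_i}>\frac{\beta_j}{\alpha_j}>\frac{\beta_j-\beta_l}{\alpha_l-\alpha_j},$$
so no three of the points are collinear. This case has at most two indices.

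*Remaining indices.* Either $\alpha_i/\beta_i\in[1,4B]$ or $\alpha_i\in[U/(4B^2),\,4BU]$. By geometric growth, there are at most $2+\log_\Gamma(4B)+\log_\Gamma(16B^3)$ such indices. ∎

**Proof of Theorem 4.3.** Fix an even $r\ge r_0$, to be chosen in part (iv), such that $\rho:=2^{4r+3}\varepsilon\le\frac12$. Take $\psi,u,\Gamma$ from Lemma E.1.

**(i) The router.** Let $m=\lfloor\log k\rfloor-1$. There is one expert for each vertex of the complete binary tree with $2^m$ leaves. There is also a default expert $0$ with score $0$. Any remaining experts have score $-1$. Let $\pi(s)$ be the in-order position of vertex $s$, so that each vertex comes after its left subtree and before its right subtree.

The input has the following parts:

- $m$ bits that name a leaf $a$;
- $\lceil\log m\rceil$ bits that name an integer $j\ge0$;
- two blocks of $r$ bits shared by the leaves;
- two blocks of $r$ bits shared by the internal vertices.

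Other coordinates are ignored. Write $y_s,\tilde y_s$ for the two blocks used by $s$.

A leaf is *active* if it equals $a$. An internal vertex is *active* if it is the ancestor of $a$ at depth $j$. Each condition prescribes some input bits. Let $\operatorname{miss}_s$ count the prescribed bits that are wrong, which is an affine function. Define
$$f_s=R^{\pi(s)}\psi(y_s)+R^{-\pi(s)}\psi(\tilde y_s)-R'\operatorname{miss}_s .$$
Here $R>\max_{\{\pm1\}^r}|\psi|$, and $R'$ is so large that inactive experts always have negative scores.

Now take a quantized router that preserves the winner with probability at least $1-\varepsilon$. By averaging, fix the ignored coordinates so that this still holds, and absorb them into the biases. Let $\alpha_s$ and $\beta_s$ be the derivatives of $\hat f_s-\hat f_0$ in direction $u$ on the blocks $y_s$ and $\tilde y_s$, respectively.

**(ii) Clean contexts force growth.** A *context* is a pair $(a,j)$ with $0\le j<m$. It is *clean* if the winner is preserved for all $2^{4r}$ values of the four blocks. A context has exactly two active experts. Call them $s$ and $t$, with $\pi(s)>\pi(t)$. One is a leaf and the other is internal, so they use different blocks.

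Set $\tilde y_s=\tilde y_t=y^0$. In the original router the unique winner is

- $s$, if $\psi(y_s)\ge1$;
- $t$, if $\psi(y_s)\le-1$ and $\psi(y_t)\ge1$;
- $0$, if $\psi(y_s)\le-1$ and $\psi(y_t)\le-1$.

In a clean context, the quantized scores satisfy the corresponding strict inequalities. These extend to convex hulls. By Lemma E.1 and the oddness of $\psi$, Lemma E.2 applies to $S=\hat f_s-\hat f_0$ and $T=\hat f_t-\hat f_0$ at $y_s=pu$, $y_t=qu$. Setting $y_s=y_t=y^0$ instead exchanges the roles of $s$ and $t$. Thus every clean context gives
$$\alpha_s\ge\Gamma\alpha_t>0,\qquad\beta_t\ge\Gamma\beta_s>0.\tag{7}$$

**(iii) A long chain.** Each context has probability at least $1/(2m2^m)$. So the fraction of unclean contexts is at most $2^{4r+1}\varepsilon=\rho/4$.

Call a leaf $a$ *typical* if at most $\rho m$ of its contexts are unclean and $b_a\le16\bar b$. There are more than $k/4$ leaves. By Markov's inequality, applied to each condition, at least $2^{m-1}$ leaves are typical. Each has a clean context, so $\alpha_a,\beta_a>0$.

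Order the typical leaves by declaring $a\prec a'$ if $\alpha_{a'}\ge\Gamma\alpha_a$ and $\beta_a\ge\Gamma\beta_{a'}$. Let $\mathcal A$ be an antichain. Say that a leaf is *clean at* an ancestor if the context that activates both is clean.

Suppose two leaves of $\mathcal A$ were clean at the same vertex and lay below different children of it. Two applications of (7) would make them comparable. So we can mark one child of each internal vertex such that all leaves of $\mathcal A$ clean at that vertex lie below the marked child.

A leaf is determined by the set of depths at which its path from the root takes an unmarked child. For a leaf of $\mathcal A$ this set has at most $\rho m$ elements. Hence
$$|\mathcal A|\le V:=\sum_{i\le\rho m}\binom mi .$$
A partial order whose longest chain has $H$ elements splits into $H$ antichains. So there is a chain with $H\ge2^{m-1}/V$.

For a leaf $a$ on this chain, consider the two derivatives of $\hat f_a$ in direction $u$ on the leaf blocks. They equal $o+(\alpha_a,\beta_a)$, where $o$ collects the same derivatives of $\hat f_0$. They also equal $\Delta_a$ times an integer vector of sup norm at most $B=2^{16\bar b+1}$. Lemma E.3 and $\bar b\ge1$ give $H\le10+148\,\bar b/\log\Gamma$. That is,
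$$\bar b\ \ge\ \frac{\log\Gamma}{148}\Big(\frac{2^{m-1}}V-10\Big).\tag{8}$$

**(iv) Choice of $r$.** For the first claim, take $r$ to be a constant. Then $\rho=O(\varepsilon)$, and $\rho\le\frac12$ if $\varepsilon_0$ is small. With $H_2$ the binary entropy function,
$$V\le2^{mH_2(\rho)}\le k^{O(\varepsilon\log(1/\varepsilon))}.$$
The claim follows from (8), together with $2^{m-1}>k/8$ and $\bar b\ge1$.

For the second claim, take the largest even $r$ with $2^{4r+3}\le\varepsilon^{-1/2}$. If $\varepsilon_0$ is small, then $r\ge r_0$ and $r=\Theta(\log(1/\varepsilon))$. Now $\rho\le\sqrt\varepsilon\le1/\log k<1/m$, so $V=1$. For $k\ge128$ we have $2^{m-1}-10\ge k/16$. Thus (8) gives $\bar b=\Omega(k\,r\log r)$.

In both cases the router uses $m+\lceil\log m\rceil+4r=O(L)$ coordinates. ∎
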